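# A Short Proof of the Stability Radius Bounds for Multicriteria Quadratic Boolean Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding the Pareto set of finitely many quadratic forms over a set of Boolean vectors, assuming that at least one feasible solution is inefficient. Emelichev and Nikulin bounded the stability radius of this problem from below and from above, for arbitrary Hölder norms in the solution and criterion spaces. We give a short, self-contained proof of their theorem. One perturbation yields one inequality, and both upper bounds follow from it by substitution, with no case analysis.

**Keywords:** Boolean programming, quadratic criteria, Pareto set, stability radius, Hölder norms

## 1 Introduction

The stability radius of a multicriteria discrete problem measures how far its coefficients can move before a new efficient solution appears. Stability radii have been studied for scalar combinatorial problems [2, 3], for multicriteria problems with linear criteria [4–6], and for multicriteria cut and quadratic problems [7–9]. For the Pareto set of a quadratic Boolean problem, Emelichev and Nikulin [1] obtained one lower bound and two upper bounds, valid for all Hölder norms.

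In this paper we reprove their theorem in full. Most of the work in [1] concerns the upper bounds, each of which is obtained by building a perturbation that creates a new efficient solution. For the first bound, the argument branches on whether a chosen solution becomes efficient. If it does not, a substitute is found, and a further two-case argument shows that the substitute was originally inefficient. The second bound has a separate construction and verification.

We work with perturbations *smaller* than the stability radius. Then every efficient solution of the perturbed problem is already known to be efficient in the original one, and there is no new solution to identify. This leads to inequality (4) below, which contains both upper bounds.

What we contribute is this argument; the theorem and the basic tools are not ours. The sign matrix, the cancellation of one criterion and the use of outer stability all appear in [1], and our proof of the lower bound is the Hölder estimate given there. The sign matrix adds to each criterion a multiple of the distance from a fixed solution, a device familiar from Ekeland's variational principle [10]. Friedlander [3, Lemmas 2.1 and 2.4] uses the same linear form of the Hamming distance for one criterion with a unique optimum. Our comparison is with the text of the report [1]. We know of no other proof of the theorem, but have not examined the full texts of its journal version or of [4–9].

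## 2 Problem formulation and basic definitions

Let $X\subseteq\{0,1\}^n$ with $|X|>1$, and let $N_m=\{1,\dots,m\}$. An array $A\in\mathbf R^{n\times n\times m}$ with cuts $A_1,\dots,A_m\in\mathbf R^{n\times n}$ defines the problem

$$Z_m(A):\qquad (x^TA_1x,\dots,x^TA_mx)\to\min_{x\in X}.$$

Put $\tilde x=xx^T$. This is a 0–1 matrix with diagonal $x$, so $\tilde x\ne\tilde y$ whenever $x\ne y$. For $M\in\mathbf R^{n\times n}$ define

$$g(x,y,M)=x^TMx-y^TMy=\sum_{i,j}M_{ij}(\tilde x_{ij}-\tilde y_{ij}),$$

which is linear in $M$. In [1] this difference is also written as $(x-y)^TM(x-y)$. The two expressions are not equal in general. We use the difference of values, which is the one that defines the Pareto set.

A solution $y\in X$ *dominates* $x\in X$ in $Z_m(A)$ if $g(x,y,A_k)\ge0$ for all $k\in N_m$, with at least one inequality strict. The undominated solutions are called *efficient* and form the *Pareto set* $P_m(A)$. We write $P_m(x,A)$ for the set of efficient solutions that dominate $x$. The problem is *non-trivial* if $P_m(A)\ne X$.

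We need the *outer stability* of the Pareto set (see [11]). For every array $C$ and every $x\in X$,

$$\exists\,y\in P_m(C)\quad\forall\,k\in N_m\qquad g(x,y,C_k)\ge0. \tag{1}$$

Indeed, among the $y\in X$ satisfying these $m$ inequalities ($x$ is one of them), take one minimizing $\sum_k y^TC_ky$. A solution dominating it would satisfy the same inequalities and have a smaller sum. In particular, $P_m(x,A)\ne\emptyset$ for every inefficient $x$.

Let $p,q\in[1,\infty]$ and $1/p+1/p^*=1$, where $1/\infty=0$. Norms of matrices are taken entrywise, and the norm of an array is

$$\|B\|_{pq}=\big\|(\|B_1\|_p,\dots,\|B_m\|_p)\big\|_q .$$

Hölder's inequality gives

$$|g(x,y,B_k)|\le\|B_k\|_p\,\|\tilde x-\tilde y\|_{p^*}\le\|B\|_{pq}\,\|\tilde x-\tilde y\|_{p^*}. \tag{2}$$

The *stability radius* of $Z_m(A)$ is

$$\rho=\rho_m(p,q)=\sup\{\varepsilon\ge0:\ P_m(A+B)\subseteq P_m(A)\ \text{ whenever }\ \|B\|_{pq}<\varepsilon\}.$$

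Allowing $\varepsilon=0$ reproduces the convention of [1] that $\rho=0$ if no positive $\varepsilon$ qualifies. By definition, $\|B\|_{pq}<\rho$ implies $P_m(A+B)\subseteq P_m(A)$.

## 3 Bounds on the stability radius

For a non-trivial problem, define the non-negative numbers

$$\phi_m(p)=\min_{x\in X\setminus P_m(A)}\ \max_{y\in P_m(x,A)}\ \min_{k\in N_m}\frac{g(x,y,A_k)}{\|\tilde x-\tilde y\|_{p^*}},\qquad \sigma_m(p)=\min_{k\in N_m}\|A_k\|_p .$$

**Theorem 1** (Emelichev and Nikulin [1]). *For all $m\in\mathbf N$ and $p,q\in[1,\infty]$, every non-trivial problem $Z_m(A)$ satisfies*

$$\phi_m(p)\ \le\ \rho_m(p,q)\ \le\ \min\big\{n^{2/p}m^{1/q}\phi_m(\infty),\ \sigma_m(p)\big\}.$$

**Proof.** *Lower bound.* Let $\|B\|_{pq}<\phi_m(p)$ and $x\in X\setminus P_m(A)$. Take $y$ attaining the maximum for this $x$ in the definition of $\phi_m(p)$. By (2),

$$g(x,y,A_k+B_k)\ge\big(\phi_m(p)-\|B\|_{pq}\big)\|\tilde x-\tilde y\|_{p^*}>0,\qquad k\in N_m.$$

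Thus $x\notin P_m(A+B)$, and so $\rho\ge\phi_m(p)$.

*Upper bounds.* Put $c=n^{2/p}m^{1/q}$, the norm of any array with entries $\pm1$. Fix $x\in X\setminus P_m(A)$, and let $U$ be the matrix with entries $1-2\tilde x_{ij}=\pm1$. Since $(1-2a)(a-b)=-|a-b|$ for $a,b\in\{0,1\}$, we have $g(x,y,U)=-\|\tilde x-\tilde y\|_1$ for all $y\in X$.

Suppose that an array $B$ and a number $\alpha>0$ satisfy

$$\|B\|_{pq}+c\alpha<\rho. \tag{3}$$

The array $C$ with cuts $C_k=A_k+B_k+\alpha U$ has $\|C-A\|_{pq}<\rho$, so $P_m(C)\subseteq P_m(A)$. Hence the solution $y$ given by (1) lies in $P_m(A)$, and in particular $y\ne x$. Writing out (1), we obtain

$$\exists\,y\in P_m(A)\quad\forall\,k\in N_m\qquad g(x,y,A_k+B_k)\ \ge\ \alpha\|\tilde x-\tilde y\|_1\ >\ 0. \tag{4}$$

Take $B=0$. Then (4) says that $y\in P_m(x,A)$ and that $g(x,y,A_k)/\|\tilde x-\tilde y\|_1\ge\alpha$ for all $k$. As $x$ was an arbitrary inefficient solution, $\phi_m(\infty)\ge\alpha$ whenever $0<\alpha<\rho/c$. Therefore $\rho\le c\,\phi_m(\infty)$.

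Take $B_s=-A_s$ for any $s\in N_m$, with all other cuts zero. Then (4) fails at $k=s$, so no $\alpha>0$ satisfies (3). Therefore $\rho\le\|B\|_{pq}=\|A_s\|_p$, and so $\rho\le\sigma_m(p)$. ∎

The two attainability results of [1] follow quickly. For $p=q=\infty$ we have $c=1$, so the bounds meet. Since $\|\tilde x-\tilde y\|_1=\|x\|_1^2+\|y\|_1^2-2(x^Ty)^2$, this gives the first of them.

**Corollary 1.** *For a non-trivial problem $Z_m(A)$,*

$$\rho_m(\infty,\infty)=\min_{x\in X\setminus P_m(A)}\ \max_{y\in P_m(x,A)}\ \min_{k\in N_m}\frac{x^TA_kx-y^TA_ky}{\|x\|_1^2+\|y\|_1^2-2(x^Ty)^2}.$$

The numerator printed in [1] is $(x-y)^TA_k(x-y)$, and it must be corrected as above. For example, if $m=1$, $X=\{(1,0)^T,(0,1)^T\}$ and $A_1=\operatorname{diag}(1,2)$, the radius is $1/2$, while the printed formula gives $3/2$.

The second result is one more substitution in (4). The perturbation used is the standard extremal one for Hölder's inequality, as in [3, Lemma 2.2].

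**Corollary 2.** *If $P_m(A)=\{x^0\}$, then for all $p,q\in[1,\infty]$*

$$\rho_m(p,q)=\min_{x\in X\setminus\{x^0\}}\ \min_{k\in N_m}\frac{g(x,x^0,A_k)}{\|\tilde x-\tilde x^0\|_{p^*}}.$$

**Proof.** The right-hand side is $\phi_m(p)$, so by Theorem 1 it suffices to show that $\rho\le\phi_m(p)$. Let the minimum be attained at $x$ and $k=s$. Put $\gamma=g(x,x^0,A_s)\ge0$, and let $h$ be the number of non-zero entries of $\tilde x-\tilde x^0$, each of which is $\pm1$.

Take $B_s=-(\gamma/h)(\tilde x-\tilde x^0)$, with all other cuts zero. Then

$$g(x,x^0,A_s+B_s)=0,\qquad \|B\|_{pq}=\gamma h^{1/p-1}=\gamma/h^{1/p^*}=\phi_m(p).$$

The only candidate for $y$ in (4) is $x^0$, so (4) fails. Hence no $\alpha>0$ satisfies (3), that is, $\rho\le\phi_m(p)$. ∎

**Remark.** The proof of Theorem 1 uses only that $x\mapsto\tilde x$ is an injection into $\{0,1\}^N$, here with $N=n^2$, and that the criteria are linear in $\tilde x$. For any non-trivial problem of this form, with all $Nm$ coefficients open to perturbation, it gives the same bounds with $N^{1/p}$ in place of $n^{2/p}$. The choice $\tilde x=x$ covers the linear Boolean problem considered in [6].
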